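# Optimal Complexity of a Shrinking Level Method for Monotone Lipschitz-Type Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Shrinking projections are usually attached to extragradient methods to obtain strong convergence. This paper shows that they reach the optimal complexity on their own. Let a bifunction be continuous, monotone, convex in its second variable and Lipschitz-type with constants $c_1,c_2$ on a closed convex set of diameter $D$ in a real Hilbert space. The method that projects one anchor onto accumulated level cuts, suitably initialized, returns a point of gap at most $\varepsilon$ within $1+30(c_1+c_2)D^2/\varepsilon$ iterations. It has no stepsize, extragradient step or inertial term, and it uses none of the constants. For variational inequalities it is a classical level method, whose known bound was of order $\varepsilon^{-2}$. The same method needs $O(m\varepsilon^{-1}\log(1/\varepsilon))$ evaluations of a bounded, possibly discontinuous monotone operator that is Lipschitz on each of $m$ unknown pieces. Two affine examples show that the order $\varepsilon^{-2}$ returns if the anchor moves with the iterates, or if only an aggregated cut and a short window of recent cuts are kept.

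**MSC:** 47J25; 65K15; 90C33; 90C60

**Keywords:** equilibrium problems; monotone bifunction; Lipschitz-type condition; shrinking method; level method; oracle complexity

## 1. Introduction

Variational inequalities, saddle point problems and Nash games can all be written as equilibrium problems [1]. Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and a bifunction $f:C\times C\to\mathbb R$, one seeks $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $EP(f,C)$ for the set of solutions. The variational inequality of an operator $F$ is the case $f(x,y)=\langle F(x),y-x\rangle$. For a monotone problem on a set of finite diameter $D$, the usual measure of accuracy is
$$\operatorname{Gap}(x)=\sup_{y\in C}f(y,x).$$

The standard tool for (1.1) is the extragradient method of Korpelevich [2], which Tran et al. [3] extended to bifunctions:
$$\begin{cases}y_k=\arg\min\{\lambda f(x_k,y)+\frac12\|y-x_k\|^2:y\in C\},\\ x_{k+1}=\arg\min\{\lambda f(y_k,y)+\frac12\|y-x_k\|^2:y\in C\}.\end{cases}\tag{1.2}$$
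Its stepsize $\lambda$ is restricted by the Lipschitz-type constants of Mastroeni [4]. For a monotone $L$-Lipschitz operator, Nemirovski [5] showed that an average of the points $y_k$ has gap at most $\varepsilon$ after $O(LD^2/\varepsilon)$ evaluations. No deterministic method has a better dimension-free order [6, 7]. Adaptive versions dispense with knowledge of $L$ but retain a prediction step [8, 9].

A second tool comes from fixed point theory. For a nonexpansive mapping $T$ with a fixed point, Takahashi et al. [10] introduced the shrinking method
$$\begin{cases}y_k=\alpha_kx_k+(1-\alpha_k)Tx_k,\\ C_{k+1}=\{y\in C_k:\|y_k-y\|\le\|x_k-y\|\},\\ x_{k+1}=P_{C_{k+1}}(u).\end{cases}\tag{1.3}$$
When $0\le\alpha_k\le\bar\alpha<1$, it converges strongly to the fixed point nearest to the anchor $u$. Hieu et al. [11] combined (1.2) and (1.3) with an inertial term and a self-adaptive stepsize. Petrot and Khonchaliew [12] carried this design over to split equilibrium and fixed point problems, aiming at a fast method that needs no Lipschitz-type constants.

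In these algorithms the extragradient step exploits the Lipschitz-type condition, the stepsize rule estimates its constants, and inertia is meant to add speed. The shrinking step, which stores every cut, serves only to secure strong convergence. This raises the question of what that step can do alone. Removing all other ingredients and cutting with $f$ itself leaves
$$\begin{cases}x_1=u\in C,\quad C_1=C,\\ C_{k+1}=\{y\in C_k:f(x_k,y)\le-\varepsilon\},\\ x_{k+1}=P_{C_{k+1}}(u),\end{cases}\tag{1.4}$$
which is run until $C_{k+1}$ is empty.

For operators, the scheme (1.4) is not new. Level methods for variational inequalities go back to Lemaréchal et al. [13] and Kiwiel [14]. The scheme is essentially one phase, with unlimited memory, of the fixed-center method of Ben-Tal and Nemirovski [15], in the form given to it by Cox et al. [16]. These methods were designed for nonsmooth problems, and their bounds have order $\varepsilon^{-2}$. Lan [17] accelerated level methods for smooth minimization by using function values and additional sequences. Loginov et al. [18] use level cuts for Lipschitz operators in non-Euclidean geometry, together with an extragradient step. We know of no earlier dimension-free bound for (1.4) on general monotone Lipschitz operators that improves on $\varepsilon^{-2}$.

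This paper proves the following for bounded $C$ and monotone bifunctions that vanish on the diagonal and are convex and lower semicontinuous in the second variable.

1. If $f$ is continuous and Lipschitz-type, then (1.4) has the optimal complexity $O(1/\varepsilon)$ (Theorem 3.2). A restarted and regularized version converges strongly to the solution nearest to $u$ (Corollary 3.4).
2. If $f$ is bounded below and is Lipschitz-type only on each of $m$ unknown pieces, then $O(m\varepsilon^{-1}\log(1/\varepsilon))$ iterations suffice (Theorem 3.5). This covers discontinuous operators, for which the general bound is $O(\varepsilon^{-2})$. Earlier results for unknown pieces that we know of concern minimization [19, 20].
3. Moving the anchor, or keeping only an aggregated cut and at most $1/(20\varepsilon)$ recent cuts, can raise the count to order $\varepsilon^{-2}$ for affine operators (Examples 4.1 and 4.2).

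The first result rests on a potential built from the regularization path, in the sense of Browder [21], of the current set $C_k$. The second uses a partition argument of the kind introduced by Young [22], together with the idea from [19, 20] of comparing iterates that lie in the same piece.

Section 2 collects definitions and known lemmas. Section 3 states the algorithm and proves the upper bounds. Section 4 compares the algorithm with its two variants, and Section 5 concludes.

## 2. Preliminaries

Throughout, $C$ is a nonempty bounded closed convex subset of $H$ with diameter $D$. The anchor $u$ belongs to $C$, and
$$q(y)=\tfrac12\|y-u\|^2.$$

**Definition 2.1.** [1, 4] A bifunction $f:C\times C\to\mathbb R$ is

(i) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *Lipschitz-type* with constants $c_1,c_2>0$ if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in C.\tag{2.1}$$

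We put $c=c_1+c_2$ and work with the following assumptions.

- (A1) For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.
- (A2) $f$ is monotone.
- (A3) $f$ is norm continuous and Lipschitz-type.

The bifunction of a monotone $L$-Lipschitz operator satisfies (A1)–(A3) with $c_1=c_2=L/2$, so that $c=L$.

**Remark 2.2.** Apply (2.1) to the triples $(x,y,z)$ and $(y,x,z)$, and use $f(y,x)\le-f(x,y)$. This shows that (A2) and (A3) imply
$$|f(x,z)-f(x,y)-f(y,z)|\le c\,(\operatorname{diam}\{x,y,z\})^2.\tag{2.2}$$

**Remark 2.3.** Under (A1), each $f(x,\cdot)$ attains its minimum on the weakly compact set $C$. Hence
$$\Gamma(x):=-\min_{y\in C}f(x,y)$$
is finite. The function $\operatorname{Gap}$ is nonnegative, convex and weakly lower semicontinuous. Under (A1)–(A3), its zero set is $EP(f,C)$ by Minty's lemma, see [1].

The first lemma restates the characterization $\langle u-x,y-x\rangle\le0$ of the metric projection.

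**Lemma 2.4.** *Let $K$ be nonempty, closed and convex, and let $x=P_K(u)$. Then $\|y-x\|^2\le2(q(y)-q(x))$ for all $y\in K$.*

**Lemma 2.5.** (see [1, 23]) *Assume (A1)–(A3). For every nonempty closed convex $K\subset C$ and every $r>0$, there is a unique $b\in K$ such that*
$$f(b,y)+r\langle y-b,b-u\rangle\ge0,\quad\forall y\in K.\tag{2.3}$$

We denote this point by $b_K(r)$. It appears only in the analysis.

**Lemma 2.6.** [24] *Let $g_1,\dots,g_n:C\to\mathbb R$ be convex. If no $y\in C$ satisfies $g_k(y)<0$ for all $k$, then some convex combination of $g_1,\dots,g_n$ is nonnegative on $C$.*

## 3. Main Results

We first complete (1.4) with its output rule.

**Algorithm 1: Shrinking Level Method (SLM)**

**Initialization.** Take $\varepsilon>0$ and $u\in C$. Let $x_1=u$, $C_1=C$ and $k=1$.

**Step 1.** Form the set
$$C_{k+1}=\{y\in C_k:f(x_k,y)\le-\varepsilon\}.$$

**Step 2.** If $C_{k+1}=\emptyset$, find $\lambda_1,\dots,\lambda_k\ge0$ with sum $1$ such that
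$$\sum_{j=1}^k\lambda_jf(x_j,y)\ge-\varepsilon,\quad\forall y\in C,$$
and stop with the output $\hat x=\sum_{j=1}^k\lambda_jx_j$.

**Step 3.** Otherwise let $x_{k+1}=P_{C_{k+1}}(u)$, increase $k$ by one, and return to **Step 1**.

**Remark 3.1.** Under (A1), the sets $C_k$ are closed and convex, and the weights in Step 2 exist by Lemma 2.6. If (A2) also holds, then for every $y\in C$,
$$f(y,\hat x)\le\sum_j\lambda_jf(y,x_j)\le-\sum_j\lambda_jf(x_j,y)\le\varepsilon.$$
Thus $\operatorname{Gap}(\hat x)\le\varepsilon$ whenever the algorithm stops. For a variational inequality, an iteration consists of one evaluation of $F$ and one projection of the same kind as in (1.3). All bounds below count iterations, not the arithmetic cost of the subproblems.

**Theorem 3.2.** *Assume (A1)–(A3). Then the SLM Algorithm stops after at most*
$$1+\frac{9\Gamma(u)+21cD^2}{\varepsilon}$$
*iterations, and $\operatorname{Gap}(\hat x)\le\varepsilon$. If $u$ minimizes $f(x_0,\cdot)$ over $C$ for some $x_0\in C$, then the number of iterations is at most $1+30cD^2/\varepsilon$.*

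*Proof.* For a nonempty closed convex set $K\subset C$, with $x=P_K(u)$, and for $r>0$, define
$$Q_K(r)=q(b_K(r))-q(x),\qquad Z_K(r)=-f(x,b_K(r)),$$
$$W_K(r)=rQ_K(r)+\int_r^\infty Q_K(s)\,ds.$$
Put $\rho=20c$. The potential will be $W_{C_k}(\rho)$. It is useful because a point of the path $b_K$ that survives a cut remains on the path of the smaller set. We proceed through four claims and omit the subscript $K$ in the first two.

**Claim 1.** The function $Q$ is nonnegative and nonincreasing. The functions $b$ and $Z$ are continuous, and $Z(r)\to0$ as $r\to\infty$. Moreover,
$$rQ(r)\le f(b(r),x)\le Z(r).\tag{3.1}$$

*Proof of Claim 1.* Inequality (2.3) can be written as
$$f(b(r),y)+r\big(q(y)-q(b(r))\big)\ge\tfrac r2\|y-b(r)\|^2,\quad\forall y\in K.\tag{3.2}$$
Taking $y=x$ and using monotonicity gives (3.1). Lemma 2.4 gives $\|b(r)-x\|^2\le2Q(r)$.

Let $r<s$ and $e=\|b(r)-b(s)\|^2$. Apply (3.2) at $r$ with $y=b(s)$, and at $s$ with $y=b(r)$. By monotonicity,
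$$r\big(Q(r)-Q(s)\big)+\tfrac r2e\le-f(b(s),b(r))\le s\big(Q(r)-Q(s)\big)-\tfrac s2e.\tag{3.3}$$
Consequently,
$$(r+s)e\le2(s-r)\big(Q(r)-Q(s)\big).\tag{3.4}$$
So $Q$ is nonincreasing, and in particular locally bounded. By (3.4), $b$ is continuous, and hence so is $Z$. Finally, (3.1) gives $Q(r)\le\Gamma(x)/r$. Therefore $b(r)\to x$ and $Z(r)\to0$ as $r\to\infty$.

**Claim 2.** For every $r\ge\rho$,
$$\tfrac{10}{21}Z(r)\le W(r)\le\tfrac{20}{9}Z(r).\tag{3.5}$$

*Proof of Claim 2.* Let $r_l=2^lr$ for $l\ge0$, and write $b_l,Q_l,Z_l$ for the values at $r_l$. By Lemma 2.4 and (3.4), the set $\{x,b_{l+1},b_l\}$ has squared diameter at most $2Q_l$. Hence (2.2) yields
$$|Z_l-Z_{l+1}+f(b_{l+1},b_l)|\le2cQ_l.$$
With $a_l=r_l(Q_l-Q_{l+1})$, it follows from (3.3) that
$$a_l-2cQ_l\le Z_l-Z_{l+1}\le2a_l+2cQ_l.\tag{3.6}$$

For $j\ge1$ put $V_j=rQ_0+\sum_{l=1}^{j-1}r_{l-1}Q_l$. Then
$$\sum_{l=0}^{j-1}a_l=V_j-r_{j-1}Q_j,\qquad 2c\sum_{l=0}^{j-1}Q_l\le\frac{2c}{r}V_j\le\frac{V_j}{10}.$$
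Summing (3.6) therefore gives
$$\tfrac9{10}V_j-r_{j-1}Q_j\le Z_0-Z_j\le\tfrac{21}{10}V_j.$$
By Claim 1, $0\le r_{j-1}Q_j\le Z_j\to0$. So the nondecreasing sequence $\{V_j\}$ has a finite limit $V$, and
$$\tfrac9{10}V\le Z(r)\le\tfrac{21}{10}V.$$
The integral of $Q$ over $[r_l,r_{l+1}]$ lies between $r_lQ_{l+1}$ and $r_lQ_l$. Thus $V\le W(r)\le2V$, and (3.5) follows.

**Claim 3.** Suppose that $K'=\{y\in K:f(x,y)\le-\varepsilon\}$ is nonempty. Let $x'=P_{K'}(u)$ and $\tau=q(x')-q(x)$. Then
$$\varepsilon\le4\big(W_K(\rho)-W_{K'}(\rho)\big)+42c\tau.\tag{3.7}$$

*Proof of Claim 3.* Since $x\notin K'$, we have $\tau>0$. If $f(x,x')<-\varepsilon$, then $(1-t)x'+tx$ belongs to $K'$ for small $t>0$ and has a smaller value of $q$ than $x'$. This is impossible, so $f(x,x')=-\varepsilon$.

Now let $y\in K'$ satisfy $f(x,y)=-\varepsilon$. By (2.1) for the triple $(x,x',y)$ and Lemma 2.4,
$$-f(x',y)\le c_1\|x-x'\|^2+c_2\|x'-y\|^2\le2c\big(q(y)-q(x)\big).\tag{3.8}$$

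*Case 1: $Z_K(\rho)\ge\varepsilon$.* By Claim 1, there is a smallest $r_*\ge\rho$ with $Z_K(r_*)=\varepsilon$. For $r\in[\rho,r_*]$ we have $Z_K(r)\ge\varepsilon$, that is, $b_K(r)\in K'$. Uniqueness in Lemma 2.5 then gives $b_{K'}(r)=b_K(r)$. Thus $Q_K-Q_{K'}=\tau$ on $[\rho,r_*]$, and the definition of $W$ yields
$$W_K(\rho)-W_{K'}(\rho)=W_K(r_*)-W_{K'}(r_*).$$
Apply (3.8) to $y=b_K(r_*)=b_{K'}(r_*)$, and then use (3.1):
$$Z_{K'}(r_*)\le2cQ_K(r_*)\le\frac{2c\varepsilon}{r_*}\le\frac{\varepsilon}{10}.$$
By Claim 2,
$$W_K(\rho)-W_{K'}(\rho)\ge\tfrac{10}{21}\varepsilon-\tfrac29\varepsilon=\tfrac{16}{63}\varepsilon>\tfrac14\varepsilon.$$
This proves (3.7) in the first case.

*Case 2: $Z_K(\rho)<\varepsilon$.* Put $b=b_K(\rho)$ and $b'=b_{K'}(\rho)$, so that $b\notin K'$. We show that $f(x,b')=-\varepsilon$. Suppose instead that $f(x,b')<-\varepsilon$, and let $y\in K$. For small $t>0$, convexity places $y_t=b'+t(y-b')$ in $K'$, and so
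$$0\le f(b',y_t)+\rho\langle y_t-b',b'-u\rangle\le t\big[f(b',y)+\rho\langle y-b',b'-u\rangle\big].$$
Then $b'$ solves (2.3) on $K$, which forces $b'=b$. This contradicts $b\notin K'$.

We may therefore apply (3.8) to $b'$. Together with (3.1), it gives
$$Z_{K'}(\rho)\le2c\tau+2cQ_{K'}(\rho)\le2c\tau+\tfrac1{10}Z_{K'}(\rho).$$
Hence $Z_{K'}(\rho)\le\frac{20}9c\tau$, and Claim 2 yields
$$W_{K'}(\rho)\le\tfrac{400}{81}c\tau\le5c\tau.\tag{3.9}$$

Next, use (3.2) with $y=x'$, and then (2.1) for the triple $(b,x,x')$ together with (3.1) and Lemma 2.4:
$$\rho\big(Q_K(\rho)-\tau\big)\le f(b,x')\le Z_K(\rho)-\varepsilon+2cQ_K(\rho)+2c\tau.$$
Since $\rho=20c$, this and Claim 2 imply
$$\varepsilon\le Z_K(\rho)+22c\tau\le4W_K(\rho)+22c\tau.$$
Combining this with (3.9) proves (3.7).

**Claim 4.** The stated bounds hold.

*Proof of Claim 4.* Suppose that $C_{N+1}\ne\emptyset$. Sum (3.7) with $K=C_k$ and $K'=C_{k+1}$ over $k=1,\dots,N$. Since $x_1=u$ and $W\ge0$, Claim 2 gives
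$$N\varepsilon\le4W_C(\rho)+42c\,q(x_{N+1})\le\tfrac{80}{9}Z_C(\rho)+21cD^2\le9\Gamma(u)+21cD^2.$$
This proves the first bound, and Remark 3.1 gives the estimate of the gap.

If $u$ minimizes $f(x_0,\cdot)$, then (2.1) shows that
$$-f(u,y)\le f(x_0,u)-f(x_0,y)+cD^2\le cD^2,\quad\forall y\in C.$$
So $\Gamma(u)\le cD^2$, and the second bound follows. ∎

**Remark 3.3.** For a monotone $L$-Lipschitz operator, Theorem 3.2 gives at most $2+30LD^2/\varepsilon$ evaluations, including the one at $x_0$. This is optimal up to an absolute factor. Indeed, by [6, 7] there is an absolute constant $\kappa>0$ with the following property. Every deterministic method that makes $N$ evaluations leaves a gap of at least $\kappa LD^2/N$ on some bilinear saddle point problem over Euclidean balls of sufficiently high dimension. In particular, no deterministic inertial rule or stepsize rule can improve the order.

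Strong convergence, the original purpose of the shrinking method, is also available without stepsizes.

**Corollary 3.4.** *Assume (A1)–(A3). Let $\varepsilon_j=2^{-j}$, and let $\mu_j>0$ satisfy $\mu_j\to0$ and $\varepsilon_j/\mu_j\to0$. Let $\hat x_j$ be the output of the SLM Algorithm with anchor $u$ and accuracy $\varepsilon_j$ for the bifunction*
$$f_j(x,y)=f(x,y)+\mu_j\big(q(y)-q(x)\big).$$
*Then $\{\hat x_j\}$ converges strongly to $P_{EP(f,C)}(u)$, and $\operatorname{Gap}(\hat x_j)\le\varepsilon_j+\mu_jD^2/2$. The first $j$ runs take at most $j+2^{j+1}(9\Gamma(u)+21cD^2)$ iterations in total.*

*Proof.* Each $f_j$ satisfies (A1)–(A3) with the constants of $f$, and $f_j(u,\cdot)\ge f(u,\cdot)$. Theorem 3.2 therefore gives the iteration count and
$$f(y,\hat x_j)+\mu_j\big(q(\hat x_j)-q(y)\big)\le\varepsilon_j,\quad\forall y\in C.\tag{3.10}$$
The bound on the gap follows. By Remark 2.3, all weak cluster points of $\{\hat x_j\}$ lie in $EP(f,C)$, which is thus nonempty, closed and convex.

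Let $x^*=P_{EP(f,C)}(u)$. Taking $y=x^*$ in (3.10) gives $q(\hat x_j)\le q(x^*)+\varepsilon_j/\mu_j$. Hence $x^*$ is the only weak cluster point, and $\limsup_j\|\hat x_j-u\|\le\|x^*-u\|$. These two facts imply strong convergence. ∎

We now drop continuity. The algorithm is unchanged and receives no information about the pieces in the next theorem.

**Theorem 3.5.** *Assume (A1) and (A2), and let $f\ge-B$ on $C\times C$. Let $C=X_1\cup\dots\cup X_m$ for arbitrary sets $X_i$. Suppose that, for some $M>0$ and $p\in[1,2]$,*
$$f(x,z)\le f(x,y)+f(y,z)+M(\operatorname{diam}\{x,y,z\})^p\tag{3.11}$$
*whenever $x,y,z$ belong to the same $X_i$. Then the SLM Algorithm stops after at most $m(1+\Lambda)$ iterations with $\operatorname{Gap}(\hat x)\le\varepsilon$, where*
$$\Lambda=\begin{cases}\dfrac{2B}{\varepsilon}+\dfrac{2MD^2}{\varepsilon}\log_2\Big(1+\dfrac{3MD^2}{\varepsilon}\Big),&p=2,\\[3mm] \max\Big\{\dfrac{2B}{\varepsilon},\Big(\dfrac{2MD^p}{(1-2^{p/2-1})\varepsilon}\Big)^{2/p}\Big\},&1\le p<2.\end{cases}$$

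*Proof.* Let $z_0,\dots,z_N$, with $N\ge1$, be iterates that lie in one set $X_i$, listed in the order in which they are generated. It suffices to prove $N\le\Lambda$.

Put $t_j=\|z_j-u\|^2\in[0,D^2]$. Because the sets $C_k$ are nested, Step 1 and Lemma 2.4 give
$$f(z_j,z_l)\le-\varepsilon,\qquad\|z_l-z_j\|^2\le t_l-t_j\qquad(j<l).$$
So for $j<h<l$, inequality (3.11) yields
$$f(z_j,z_l)\le f(z_j,z_h)+f(z_h,z_l)+M(t_l-t_j)^{p/2}.\tag{3.12}$$

Starting from $[0,N]$, split every interval $[j,l]$ with $l-j\ge2$ at $h=\lfloor(j+l)/2\rfloor$, and apply (3.12) at each split. Generation $g\ge0$ has at most $2^g$ intervals with disjoint interiors, and splits occur in it only if $2^g<N$. By Hölder's inequality, its error terms total at most $MD^p2^{g(1-p/2)}$. The process ends with $N$ intervals of length one. Since $f(z_0,z_N)\ge-B$, we obtain
$$N\varepsilon\le B+MD^p\sum_{g\ge0,\ 2^g<N}2^{g(1-p/2)}.\tag{3.13}$$

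If $p<2$, the sum is at most $N^{1-p/2}/(1-2^{p/2-1})$. One of the two terms on the right of (3.13) is at least $N\varepsilon/2$, which gives $N\le\Lambda$.

If $p=2$, the sum is at most $1+\log_2N$. Put $a=MD^2/\varepsilon$ and $s=1+3a$. Concavity gives $\log_2N\le\log_2s+(N/s-1)/\ln2$. Since $2/3<\ln2<1$, it follows that
$$a(1+\log_2N)\le a\log_2s+N/2.$$
Inserting this in (3.13) gives $N\le\Lambda$. ∎

**Remark 3.6.** Let $F:C\to H$ be monotone and bounded, and let $\nu\in[0,1]$. Suppose that $\|F(x)-F(y)\|\le M\|x-y\|^\nu$ for distinct $x,y$ in the same piece. Since
$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle,$$
Theorem 3.5 applies with $p=1+\nu$ and $B=D\sup_C\|F\|$.

For $\nu<1$ the count is $O(m\varepsilon^{-2/(1+\nu)})$, which for $m=1$ is the order of the method in [5]. For $\nu=1$ the count is $O(m\varepsilon^{-1}\log(1/\varepsilon))$, even though $F$ may jump between pieces. By Remark 3.3, for fixed $m$ this last bound is optimal in $\varepsilon$ up to the logarithm.

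## 4. Examples and Comparisons

The SLM Algorithm has a fixed anchor and keeps all cuts. This section changes one feature at a time, with the level held fixed, and counts the iterations until the feasible set becomes empty. The trajectories are computed exactly. We write
$$H_k=\{y:\langle F(x_k),y-x_k\rangle\le-\varepsilon\}.$$
In both variants, every step has length at least $\varepsilon/\sup_C\|F\|$ and the squared lengths sum to at most $D^2$. This is the classical $O(\varepsilon^{-2})$ argument. The examples show that it is sharp for these variants.

**Example 4.1.** Replace Step 3 by the projection rule of [13],
$$x_{k+1}=P_{C_{k+1}}(x_k).\tag{4.1}$$
*For every $\varepsilon\in(0,1/2]$ there is an affine monotone $1$-Lipschitz operator on a ball of radius $7$, with $\Gamma(x_1)\le9$, for which (4.1) needs more than $\varepsilon^{-2}$ iterations.*

Let $\beta$ be the density of a sum of four independent uniform variables on $[-1/4,1/4]$. It is even, continuously differentiable and nonincreasing on $[0,1]$, and $\beta(1)=0$. For $\eta\in(0,1/2]$, put $w(\omega)=-2\beta'(\omega)+\eta/\omega$ on $(0,1)$. Integration by parts gives the odd function
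$$S(t):=\int_0^1w(\omega)\sin(t\omega)\,d\omega=t\Big(\frac{\sin(t/4)}{t/4}\Big)^4+\eta\operatorname{Si}(t),$$
where $\operatorname{Si}(t)=\int_0^t s^{-1}\sin s\,ds$. We use the elementary bounds
$$0.9\min\{t,1\}\le\operatorname{Si}(t)\le\min\{t,2\}\quad(t\ge0),\qquad\Big(\frac{\sin(t/4)}{t/4}\Big)^4\ge1-\frac{t^2}{24}\quad(0<t\le1).$$
They imply $\eta\le2S(\eta/2)\le3\eta/2$. By continuity in $\eta$, we can choose $\eta\le\varepsilon$ with $2S(\eta/2)=\varepsilon$. Treating $t\le1$ and $t\ge1$ separately, we also obtain
$$S(t)\ge0.9\eta\ge\varepsilon/2,\quad\forall t\ge3\eta/2.\tag{4.2}$$

Let $H$ be the complex space $L^2((0,1),w\,d\omega)$, regarded as a real Hilbert space, and let $C$ be the closed ball of radius $7$ about $0$. Define
$$(Ux)(\omega)=e^{i\eta\omega}x(\omega),\qquad v(\omega)=\sqrt{2\eta\sin(\eta\omega/2)},\qquad F(x)=\frac{x-Ux-v}{\eta}.$$
The operator $U$ is an isometry and $\|I-U\|\le\eta$, so $F$ is monotone and $1$-Lipschitz. For $j\ge0$,
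$$\langle v,U^jv\rangle=\eta\big[S((j+\tfrac12)\eta)-S((j-\tfrac12)\eta)\big].\tag{4.3}$$
In particular, $\|v\|^2=\eta\varepsilon$ and $\Gamma(0)=7\sqrt{\varepsilon/\eta}\le9$.

Let $x_1=0$ and $x_{k+1}=Ux_k+v$. Then $x_{k+1}-x_k=U^{k-1}v=-\eta F(x_k)$. For $j\le k$, relations (4.3) and (4.2) give
$$\langle F(x_j),x_{k+1}-x_j\rangle=-S((k-j+\tfrac12)\eta)-\varepsilon/2\le-\varepsilon,$$
with equality for $j=k$. Hence $x_{k+1}=P_{H_k}(x_k)$, and $x_{k+1}\in H_1\cap\dots\cap H_k$.

It remains to check that these points stay in $C$. By (4.3),
$$\|x_{k+1}\|^2=2\eta\sum_{j=1}^kS((j-\tfrac12)\eta).$$
We have $S(t)\le\min\{t,256/t^3\}+2\eta$ for $t>0$. The minimum is a unimodal function with integral $16$ and maximum $4$. Thus, for $k\le\eta^{-2}$,
$$\|x_{k+1}\|^2\le2(16+4\eta)+4\eta^2k\le40.$$
So these points are the iterates of (4.1), and $C_{k+1}\ne\emptyset$ for all $k\le\varepsilon^{-2}$.

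**Example 4.2.** Keep the anchor, but retain only the last $\ell$ cuts and the aggregated half-space $A_k=\{y:\langle x_k-u,y-x_k\rangle\ge0\}$:
$$x_{k+1}=P_{E_k}(u),\qquad E_k=C\cap A_k\cap\bigcap_{j=\max\{1,k-\ell+1\}}^{k}H_j.\tag{4.4}$$
For $\ell=1$, this is the construction used in the hybrid method [25].

*Let $C$ be the closed unit disc in $\mathbb C=\mathbb R^2$, let $u=x_1=0$, and let $F(x)=ix-2\varepsilon$. If $1\le\ell\le1/(20\varepsilon)$, then (4.4) needs more than $1/(25\varepsilon^2)$ iterations.*

The operator is monotone and $1$-Lipschitz. We have $H_1=\{y:\operatorname{Re}y\ge1/2\}$ and $x_2=1/2$. Writing $F(x_k)=(\alpha_k+i\gamma_k)x_k$ with $\alpha_k,\gamma_k$ real, define
$$x_{k+1}=\begin{cases}x_k-2\varepsilon i,&2\le k\le\ell,\\ (1-is_k)x_k,&k>\ell,\end{cases}\qquad s_k=\frac{\varepsilon}{\gamma_k|x_k|^2}.$$
Then $|x_k|\ge1/2$ for $k\ge2$. Hence $|\alpha_k|$ and $|\gamma_k-1|$ are at most $4\varepsilon\le1/5$, and $0<s_k\le5\varepsilon$. For $k\le1/(25\varepsilon^2)$ it follows that
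$$|x_{k+1}|^2\le(\tfrac14+4\varepsilon^2\ell^2)e^{25\varepsilon^2k}\le0.26\,e<1,$$
so $x_{k+1}\in C$. We verify (4.4) for these $k$.

Let $2\le k\le\ell$, and write $x_k=\frac12-i\sigma$ with $\sigma\ge0$. For $2\le j\le k$ we have $\langle F(x_j),-2\varepsilon i\rangle=-\varepsilon$, and $\langle x_k,-2\varepsilon i\rangle\ge0$. So $x_{k+1}\in E_k$, with $H_1$ and $H_k$ active. The identity
$$x_{k+1}=\big(\tfrac12+2\sigma^2-8\varepsilon^2\big)-2(\sigma+2\varepsilon)F(x_k)$$
expresses $-x_{k+1}$ as a nonnegative combination of their outward normals $-1$ and $F(x_k)$. Hence $x_{k+1}=P_{E_k}(0)$.

Let $k>\ell$. Now $A_k$ and $H_k$ are active at $x_{k+1}$, and
$$x_{k+1}=\Big(1+\frac{\alpha_ks_k}{\gamma_k}\Big)x_k-\frac{s_k}{\gamma_k}F(x_k)$$
gives the corresponding optimality condition. It remains to check $H_j$ for $k-\ell<j<k$, where necessarily $j\ge2$.

Each step from $x_2$ on changes the argument of the iterate by at most $5\varepsilon$. So for $j\le l\le k$, the angle between $x_j$ and $x_l$ is at most $1/4$, and
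$$\langle F(x_j),ix_l\rangle\ge|x_l|\big(\tfrac12\cos\tfrac14-2\varepsilon\big)>0.$$
Together with the computation for $l\le\ell$, this shows that $\langle F(x_j),x_{l+1}-x_l\rangle\le0$ for $j<l\le k$. For $l=j$ this product equals $-\varepsilon$. Summing over $l$ gives $x_{k+1}\in H_j$, as required.

Table 1. Worst-case iteration counts for monotone Lipschitz operators, with $L$, $D$ and $\sup_C\|F\|$ bounded by suitable constants and no restriction on the dimension

| Method | Point projected | Cuts kept | Iterations |
|---|---|---|---|
| SLM | anchor | all | $\Theta(\varepsilon^{-1})$ |
| (4.1) | current iterate | all | $\Theta(\varepsilon^{-2})$ |
| (4.4) | anchor | aggregate and last $\ell\le1/(20\varepsilon)$ | $\Theta(\varepsilon^{-2})$ |

## 5. Conclusion

For monotone Lipschitz-type equilibrium problems on bounded sets that satisfy (A1)–(A3), projecting a fixed anchor onto accumulated level cuts attains the optimal complexity $O(1/\varepsilon)$. No extragradient step, stepsize or estimate of the constants is needed. The same method loses at most a logarithmic factor on bounded monotone operators with a fixed number of unknown Lipschitz pieces. The examples show that the gain can be lost when the anchor moves or old cuts are discarded.

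The guarantee on the output uses monotonicity, so the results do not cover the pseudomonotone split problem of [12]. We also have not determined whether the logarithm and the linear dependence on $m$ in Theorem 3.5 are necessary.
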